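# The Query Complexity of Lipschitz Minimax Problems with Exact Partial Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study concave–convex minimax problems for methods that may fix either variable and then learn the whole payoff as a function of the other. The strategy sets are weak\* compact convex subsets of duals of separable Banach spaces, and the payoffs are Lipschitz and semicontinuous. For every pair of such sets, we prove that the deterministic query complexity is polynomially equivalent to the cutting-plane complexity of the easier set, up to factors polynomial in the inverse accuracy. On unit balls, the deterministic complexity is finite at every accuracy exactly when one of the two spaces is superreflexive. On the balls of $L_{p_1}$ and $L_{p_2}$, $1<p_1,p_2<\infty$, it has order $\varepsilon^{-\max\{2,\min\{p_1,p_2\}\}}$, even with randomization. If one set is the unit ball of $L_\infty$ or the set of probability measures on $[0,1]$, then a method solving every problem to arbitrary accuracy exists exactly when the other set is norm separable.**

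*Keywords: Minimax problem; Equilibrium problem; Query complexity; Cutting-plane method; Superreflexive space*

## 1 Introduction

Let $X$ and $Y$ be separable real Banach spaces, and let $C$ and $D$ be nonempty convex weak\* closed subsets of the closed unit balls $B_{X^*}$ and $B_{Y^*}$. Unless the norm is mentioned, topological terms refer to the weak\* topologies, in which $C$ and $D$ are compact and metrizable. A function $L:C\times D\to\mathbf R$ is called a *payoff* if

(L1) $L(\cdot,y)$ is concave and upper semicontinuous for each $y\in D$;

(L2) $L(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;

(L3) $L$ is 1-Lipschitz in each variable with respect to the norms.

Its *value* is $\operatorname{val}L=\max_C\min_DL=\min_D\max_CL$. The minimax problem with accuracy $\varepsilon$ asks for $(x,y)\in C\times D$ such that

$$\operatorname{gap}(x,y):=\max_CL(\cdot,y)-\min_DL(x,\cdot)\le\varepsilon.\tag{1.1}$$

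Suppose that $E=C\times D$ is a weakly compact set in a Hilbert space. Then (1.1) with $\varepsilon=0$ is a basic case of the generalized mixed equilibrium problem of Peng and Yao [2], with bifunction

$$\Theta((x,y),(x',y'))=L(x,y')-L(x',y).$$

Ceng, Lur and Wen [1] treat finite families of such problems by an algorithm that evaluates resolvents at every step. The resolvent $T_rp_0$ is the point $p\in E$ satisfying

$$\Theta(p,p')+\frac1r\langle p'-p,p-p_0\rangle\ge0,\quad\forall p'\in E.$$

For $p_0\in E$ this gives $\operatorname{gap}(p)\le(\operatorname{diam}E)^2/r$. Thus a single resolvent already solves (1.1), and the cost of the problem is hidden inside it.

Methods that avoid resolvents, such as the extragradient method [3] and its extension to bifunctions [4], fix one variable and optimize in the other. We ask how many steps any method of this kind needs. We let a query $(x,y)$ reveal the two entire functions $L(x,\cdot)$ and $L(\cdot,y)$. All partial subgradients, partial proximal steps and best responses at $x$ and $y$ are then free.

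Several special cases have been studied.

If $L$ does not depend on $y$, then (1.1) is a convex optimization problem. Its complexity with a local oracle goes back to Nemirovsky and Yudin [5]. Those lower bounds do not apply here, because one query reveals the whole problem.

If $L$ is affine in each variable, then a query amounts to two matrix–vector products. On Euclidean balls this gives lower bounds of order $1/\varepsilon$ [6,7]; see [8] for simplices.

If only best responses and single payoff values are returned, then lower bounds for matrix games are given in [9], and algorithms for infinite games in [10].

For upper bounds, the classical approach lets one player use a cutting-plane or no-regret method while the other plays best responses [11,12]. The geometry behind no-regret methods is described in [13]. This approach uses only one subgradient of the function $L(\cdot,y)$ to choose the next point. We know of no earlier result showing that the rest of the information cannot help substantially.

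We shall use the following known facts.

**Proposition 1.1** (see [14]). Let $S$ be a convex set. Let $F:C\times S\to\mathbf R$ be concave and upper semicontinuous in its first variable and convex in its second. Then $\max_C\inf_SF=\inf_S\max_CF$.

**Proposition 1.2** (see [15,16,17]).

(i) If $X$ is superreflexive, then there are $\beta\ge2$, $c>0$ and an equivalent norm $|\cdot|$ on $X^*$ such that

$$\Big|\frac{x+z}2\Big|^\beta+c|x-z|^\beta\le\frac{|x|^\beta+|z|^\beta}2,\quad\forall x,z\in X^*.$$

For $X^*=L_p$, $1<p<\infty$, the usual norm works with $\beta=\max\{p,2\}$.

(ii) If $X$ is not superreflexive, then for every $M$ there are $\xi_1,\dots,\xi_M\in B_X$ and $z_1,\dots,z_M\in B_{X^*}$ such that $\langle z_j,\xi_k\rangle$ equals $1/2$ for $j\le k$ and $0$ for $j>k$.

In this paper we prove that the classical approach, applied to the easier player, is optimal among deterministic methods up to a polynomial, for every pair of strategy sets. On $L_p$ balls it is optimal up to a constant. We also identify pairs of sets on which infinitely many queries do not suffice.

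The main tool is an explicit payoff built from upper and lower models of two concave functions (Lemma 2.5). It adapts the game of choosing the larger number, whose role as an obstruction to minimax theorems is studied in [18,19]. We also use the resisting-oracle principle of [5], a passage from adversaries to martingales as in [20], and Stegall's construction of Cantor sets in nonseparable duals [21].

## 2 Main Results

We use the following terminology.

- A *deterministic method* chooses each query as an arbitrary function of the earlier answers. Its output counts as its last query.
- A *randomized method* is a random deterministic method whose queries, for each fixed payoff, are Borel random variables.
- $Q(\varepsilon)\in\mathbf N\cup\{\infty\}$ is the least $N$ such that some deterministic method finds a solution of (1.1) within $N$ queries for every payoff.
- In round $n$ of the *cutting game* on $C$, the first player chooses $x_n\in C$. The second then chooses a *cut* $f_n(x)=\langle x-x_n,\xi_n\rangle$ with $\xi_n\in B_X$. He *survives* $n$ rounds if some $z\in C$ satisfies $f_k(z)\ge\varepsilon$ for all $k\le n$.
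- The *cutting number* $\kappa(C,\varepsilon)$ is the supremum of those $n$ for which he has a strategy to survive $n$ rounds. It is the optimal mistake bound for finding a point of $C$ by cuts of margin $\varepsilon$.
- $\kappa(\varepsilon)=\min\{\kappa(C,\varepsilon),\kappa(D,\varepsilon)\}$.

Given points $x_1,x_2,\ldots\in C$, possibly chosen adaptively, consider the classical scheme

$$\begin{cases}y_n\in\arg\min_DL(x_n,\cdot),\qquad g_n=L(\cdot,y_n),\\ \bar x_n=x_k,\ \text{ where }k\le n\text{ maximizes }g_k(x_k),\\ \bar y_n=\sum_{k\le n}\lambda_ky_k,\end{cases}\tag{2.1}$$

where the probability vector $\lambda$ minimizes $\max_C\sum_{k\le n}\lambda_kg_k$. Each step uses two queries. Proposition 1.1 and (L2) give

$$\operatorname{gap}(\bar x_n,\bar y_n)\le\max_C\min_{k\le n}g_k-\max_{k\le n}g_k(x_k).\tag{2.2}$$

The roles of the two players can be exchanged.

**Theorem 2.1.** There is an absolute constant $c$ such that the following hold for all $C$, $D$ and $0<\varepsilon\le1$.

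(I) $Q(2\varepsilon)\le2\kappa(\varepsilon)+3$.

(II) If $N=Q(\varepsilon/65)$ is finite, then

$$\kappa(\varepsilon)\le c\,\varepsilon^{-2}N^3\log(2N/\varepsilon).$$

**Corollary 2.2.** Let $C=B_{X^*}$ and $D=B_{Y^*}$. If $X$ or $Y$ is superreflexive, then $Q(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$. Otherwise $Q(1/260)=\infty$.

**Theorem 2.3.**

(I) Let $C$ and $D$ be the unit balls of $L_{p_1}[0,1]$ and $L_{p_2}[0,1]$, where $1<p_1,p_2<\infty$. Put $\beta=\max\{2,\min\{p_1,p_2\}\}$. Then

$$(4\varepsilon)^{-\beta}\le Q(\varepsilon)\le c(p_1,p_2)\,\varepsilon^{-\beta},\quad0<\varepsilon\le1.$$

Moreover, for every randomized method, every $N$ and every $\eta>0$, there is a payoff on which, with probability at least $1-\eta$, each of the first $N$ queries has gap at least $N^{-1/\beta}/4$.

(II) Let $C=D$ be the unit ball of $\ell_p^d$, where $2\le p\le\infty$, and let $1\le N\le d/4$. For every deterministic method there is a payoff on which each of the first $N$ queries has gap at least $N^{-1/p}/8$.

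**Theorem 2.4.**

(I) If $C$ is norm separable, then for every $D$ and every payoff, scheme (2.1) with a norm dense sequence $\{x_n\}$ satisfies $\operatorname{gap}(\bar x_n,\bar y_n)\to0$.

(II) Suppose that $C$ is not norm separable. Let $D$ be the unit ball of $L_\infty[0,1]$, or the set of probability measures on $[0,1]$ with the total variation norm. Then there is $s>0$ with the following property. For every randomized method and every $\eta>0$, there are two payoffs whose values differ by at least $s$ and which, with probability at least $1-\eta$, produce the same infinite sequence of queries and answers. On that event every query has gap at least $s$.

All the lower bounds come from two lemmas. Fix $\Lambda>0$, and call a function *admissible* if it is concave, upper semicontinuous and $\Lambda$-Lipschitz. A *chain* on $C$ is a family of admissible functions with

$$l_0\le l_1\le l_2\le\cdots\le u_2\le u_1\le u_0=l_0+1.$$

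We say that it is *pinched at $x$ by level $n$* if $l_n(x)=u_n(x)$.

**Lemma 2.5.** Let $(l_k,u_k)$ be a chain on $C$ and $(m_k,v_k)$ a chain on $D$, with pointwise limits $l,u,m,v$. Assume that $m$ is upper semicontinuous. For an admissible $w$ with $l\le w\le u$, define

$$L_w=\sum_{k\ge1}\big[(v_{k-1}-v_k)u_k+(m_k-m_{k-1})l_k\big]+(v-m)w-m_0,\tag{2.3}$$

where functions on $C$ are evaluated at $x$ and functions on $D$ at $y$. Then the following hold.

(i) $L_w/\Lambda$ is a payoff.

(ii) If the first chain is pinched at $x$ by level $n$, then $L_w(x,\cdot)$ depends only on the members of the two chains with index at most $n$. In particular it does not depend on $w$. The same holds for $L_w(\cdot,y)$ if the second chain is pinched at $y$ by level $n$.

(iii) Suppose that $l\le3/8$ and $m\le3/8$. Suppose also that there are $z\in C$ and $z'\in D$ with $l_0(z),m_0(z')\ge0$ and $u(z),v(z')\ge1$. Then

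$$\operatorname{val}L_u\ge5/8,\qquad\operatorname{val}L_{\min\{u,3/8\}}\le3/8.$$

*Proof.* Summation by parts gives

$$\sum_{k\ge1}(v_{k-1}-v_k)u_k=u_0v_0-uv-\sum_{k\ge1}(u_{k-1}-u_k)v_{k-1},$$

$$\sum_{k\ge1}(m_k-m_{k-1})l_k=lm-l_0m_0-\sum_{k\ge1}(l_k-l_{k-1})m_{k-1}.$$

Since $u_0v_0-l_0m_0-m_0=u_0$, we obtain

$$L_w=u_0-\sum_{k\ge1}\big[(u_{k-1}-u_k)v_{k-1}+(l_k-l_{k-1})m_{k-1}\big]-(u-w)v-(w-l)m.\tag{2.4}$$

For fixed $y$, the coefficients of $u_k,l_k,w$ in (2.3) are nonnegative and sum to $v_0-m_0=1$. These functions are uniformly bounded, so the series converges uniformly in $x$. Hence $L_w(\cdot,y)$ is admissible.

The limits $v$ and $m$ are admissible, so the same argument applied to (2.4) shows that $-L_w(x,\cdot)$ is admissible. This proves (i).

If $l_n(x)=u_n(x)$, then all later members of the first chain, and also $l,u,w$, take this value at $x$. The terms of (2.4) with $k>n$ and its last two terms therefore vanish. For $y$, use (2.3) in the same way. This proves (ii).

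Finally, (2.3) gives

$$L_u(z,y)\ge(v_0-v)+(v-m)-m_0=1-m(y)\ge5/8,$$

and (2.4) gives

$$L_w(x,z')\le u_0-(u_0-u)-(u-w)=w(x).$$

Taking $w=\min\{u,3/8\}$ proves (iii). ∎

Next fix numbers $\delta_n>0$ with $\sum_n\delta_n\le1/8$. A *hider* on $C$ begins by choosing an admissible $h_0\le1/4$. In round $n$ he is shown a Borel probability measure $\nu_n$ on $C$. He must then produce admissible functions $a_n$ and $h_n$ such that

(H1) $h_{n-1}\le a_n$ and $h_{n-1}\le h_n\le1/4$ on $C$;

(H2) $\nu_n\{a_n>h_n+\delta_n\}\le\delta_n$;

(H3) some $z\in C$ satisfies $h_0(z)\ge0$ and $a_k(z)\ge1$ for all $k\le n$.

**Lemma 2.6.** Suppose that there are hiders on both $C$ and $D$ for $N\le\infty$ rounds. If $N=\infty$, suppose also that the hider on $D$ always takes $h_n=h_0$. Then, for every randomized method, there are payoffs $L^+$ and $L^-$ with

$$\operatorname{val}L^+-\operatorname{val}L^-\ge\frac1{4\Lambda}$$

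that produce the same first $N$ queries and answers with probability at least $1-2\sum_n\delta_n$. On that event each of these queries has gap at least $1/(4\Lambda)$ for both payoffs.

For deterministic methods, the hiders need only answer point masses, and the conclusion holds with certainty.

*Proof.* Put $c_n=\delta_1+\dots+\delta_n$ and $c_0=0$. From the moves of the hider on $C$, define $l_0=h_0$, $u_0=h_0+1$ and

$$u_n=\min\{u_{n-1},\,a_n+c_{n-1}\},\qquad l_n=\min\{u_n,\,h_n+c_n\}.$$

By (H1), $l_{n-1}$ is at most each of $u_{n-1}$, $a_n+c_{n-1}$ and $h_n+c_n$. Hence $l_{n-1}\le l_n\le u_n\le u_{n-1}$, and also $l_n\le3/8$. If $a_n(x)\le h_n(x)+\delta_n$, then $u_n(x)\le h_n(x)+c_n$, so the chain is pinched at $x$ by level $n$. Define $m_n$ and $v_n$ on $D$ in the same way.

We now choose the measures. After $n-1$ rounds, continue both chains constantly, and let $L^{(n-1)}$ be the resulting payoff $L_u/\Lambda$. Let $(x_n,y_n)$ be the $n$-th query of the method when it is run on $L^{(n-1)}$. Show the laws of $x_n$ and $y_n$ to the two hiders.

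Let $\Omega$ be the event that, for every round $n$, the chains are pinched at $x_n$ and $y_n$ by level $n$. By (H2), its probability is at least $1-2\sum_n\delta_n$. For a deterministic method it is certain.

We claim that, on $\Omega$, every payoff $L_w/\Lambda$ whose chains agree with ours up to index $n-1$ produces the queries $(x_1,y_1),\dots,(x_n,y_n)$. This is clear for $n=1$. Suppose that it holds for $n$. All payoffs whose chains agree with ours up to index $n$ give the same answers to these $n$ queries, by Lemma 2.5(ii). They therefore produce the same next query. One of them is $L^{(n)}$, so this query is $(x_{n+1},y_{n+1})$. The claim follows.

If $N<\infty$, continue the chains constantly after index $N$. If $N=\infty$, then $m=\min\{v,\,h_0+\sum_n\delta_n\}$, where $h_0$ is the initial function on $D$. In both cases $m$ is upper semicontinuous.

By (H3) and compactness, the hypotheses of Lemma 2.5(iii) hold. Take

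$$L^+=L_u/\Lambda,\qquad L^-=L_{\min\{u,3/8\}}/\Lambda.$$

On $\Omega$ these payoffs give the same answers. These common answers satisfy $\max_CL^\pm(\cdot,y_n)\ge\operatorname{val}L^+$ and $\min_DL^\pm(x_n,\cdot)\le\operatorname{val}L^-$, which gives the bound on the gap. ∎

**Proof of Theorem 2.1.** (I) We may assume that $\kappa(\varepsilon)=\kappa(C,\varepsilon)<\infty$. By backward induction, the first player in the cutting game has a strategy that prevents survival for $\kappa(\varepsilon)+1$ rounds. Use it to choose the points $x_n$ in (2.1), against cuts satisfying

$$g_n(x)\le g_n(x_n)+\langle x-x_n,\xi_n\rangle+\varepsilon,\quad\forall x\in C.$$

Such a vector $\xi_n\in B_X$ exists by Proposition 1.1, because

$$\inf_{\xi\in B_X}\big[g_n(x)-g_n(x_n)-\langle x-x_n,\xi\rangle\big]=g_n(x)-g_n(x_n)-\|x-x_n\|\le0.$$

After $n=\kappa(\varepsilon)+1$ steps, each $x\in C$ satisfies $\langle x-x_k,\xi_k\rangle<\varepsilon$ for some $k\le n$. For this $k$ we have $g_k(x)\le g_k(x_k)+2\varepsilon$. By (2.2), the pair $(\bar x_n,\bar y_n)$ has gap at most $2\varepsilon$. We have used $2n+1$ queries, including the output.

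(II) Put

$$R=\lceil512N/\varepsilon\rceil,\qquad M=R^{N+1},\qquad K=\big\lfloor2^{17}\varepsilon^{-2}\log(4M^{2N})\big\rfloor+1.$$

Then $NK\le c\,\varepsilon^{-2}N^3\log(2N/\varepsilon)$ for an absolute constant $c$. It therefore suffices to rule out $\kappa(\varepsilon)\ge NK$.

Assume this inequality. We construct hiders for $N$ rounds against point masses, with $\Lambda=16/\varepsilon$ and $\delta_n=\delta=1/(8N)$. Lemma 2.6 then forces gap at least $\varepsilon/64$ in the first $N$ queries of every deterministic method, contrary to the definition of $N$. We give the construction on $C$; the one on $D$ is identical.

*Step 1. A martingale of cuts.* Call a sequence of at most $NK$ cuts *good* if the second player, having played it, can survive to round $NK$. The empty sequence is good.

Consider a good sequence of length less than $NK$. For each $x\in C$, it has a good extension by a cut $f$ with $f(x)=0$. By compactness, finitely many of the corresponding open sets $\{f<\varepsilon/2\}$ cover $C$. By Proposition 1.1, some probability distribution on these finitely many cuts has mean $\bar f\le\varepsilon/2$ on $C$.

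Fix such a distribution for each good sequence, and draw cuts $f_1,\dots,f_{NK}$ successively. Put $d_t=f_t-\bar f_t$, where $\bar f_t$ is the conditional mean of $f_t$. Each $d_t$ is affine, continuous and 2-Lipschitz, and $|d_t|\le4$ on $C$. For each fixed $x$, the numbers $d_t(x)$ are martingale differences. To each complete good sequence assign a point $z\in C$ witnessing survival. Then $d_t(z)\ge\varepsilon/2$ for all $t$.

*Step 2. A tree of nearly biorthogonal functions.* Take a rooted tree of height $N$ in which every internal vertex has $M$ children. Along each edge $e$, run $K$ further steps of the process, starting from the sequence reached at the upper vertex of $e$. Use independent randomness for different edges. Set

$$b_e=\frac4{K\varepsilon}\sum_{t\text{ on }e}d_t.$$

Then $b_e$ is $(8/\varepsilon)$-Lipschitz and $|b_e|\le16/\varepsilon$. Each leaf $\lambda$ carries a complete good sequence and hence a point $z_\lambda$. We have

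$$b_e(z_\lambda)\ge2\quad\text{if }\lambda\text{ lies below }e.\tag{2.5}$$

If $\lambda$ does not lie below $e$, then both $z_\lambda$ and the starting sequence of $e$ are determined by the randomness on other edges. Conditioning on that randomness and applying the Azuma–Hoeffding inequality, we get

$$\Pr\{|b_e(z_\lambda)|>1/16\}\le2\exp(-2^{-17}K\varepsilon^2).$$

There are at most $2M^{2N}$ pairs $(e,\lambda)$. By the choice of $K$, we can fix an outcome in which

$$|b_e(z_\lambda)|\le1/16\quad\text{whenever }\lambda\text{ does not lie below }e.\tag{2.6}$$

*Step 3. The hider.* Let $\mathcal A$ be the finite set of all functions

$$a=\frac14+b_e-\frac1{R-1}\sum_{i=1}^{R-1}b_{e_i},\tag{2.7}$$

where $e,e_1,\dots,e_{R-1}$ are distinct edges leaving one vertex. These functions are admissible.

A leaf $\lambda$ lies below at most one of these edges, and $R-1\ge256/\varepsilon$. By (2.6), the average in (2.7) is therefore at most $1/16+1/16$ at $z_\lambda$. Together with (2.5) and (2.6), this shows that $a(z_\lambda)\ge0$ for every leaf, and that $a(z_\lambda)\ge1$ if $\lambda$ lies below $e$.

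After seeing the points $x_1,\dots,x_n$, the hider puts

$$\mathcal A_n=\{a\in\mathcal A:\ |a(x_j)-1/4|\le\delta/2\text{ for all }j\le n\},\qquad h_n=\min\Big\{\frac14,\ \min_{a\in\mathcal A_n}a\Big\},$$

with $\mathcal A_0=\mathcal A$. He starts at the root, so that in round $n$ he stands at a vertex of depth $n-1$.

The $M$ edges leaving that vertex give $M$ vectors $(b_e(x_1),\dots,b_e(x_n))$ in $[-16/\varepsilon,16/\varepsilon]^n$. This cube is covered by at most $R^N$ cubes of side $\delta/2$, so one of them contains the vectors of $R$ edges. These edges define a function $a_n\in\mathcal A_n$ by (2.7). The hider plays $a_n$ and moves along its edge $e$.

Condition (H1) follows from $a_n\in\mathcal A_n\subset\mathcal A_{n-1}$. Condition (H2) follows from

$$a_n(x_n)\le\tfrac14+\tfrac\delta2\le h_n(x_n)+\delta.$$

For (H3), take $z_\lambda$ for any leaf $\lambda$ below the current vertex. ∎

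**Proof of Corollary 2.2.** Suppose that $X$ is superreflexive, and use the norm of Proposition 1.2(i). Let the first player choose $x_{n+1}$ to minimize $|\cdot|$ on

$$C_n=\{z\in C:\ f_k(z)\ge\varepsilon\text{ for all }k\le n\}.$$

As long as $C_n\ne\emptyset$, we have $\|x_{n+1}-x_n\|\ge\varepsilon$. The midpoint of $x_n$ and $x_{n+1}$ lies in $C_{n-1}$, so

$$|x_{n+1}|^\beta\ge|x_n|^\beta+2c|x_{n+1}-x_n|^\beta.$$

Since $C$ is bounded, it follows that

$$\kappa(C,\varepsilon)=O(\varepsilon^{-\beta}).\tag{2.8}$$

Theorem 2.1(I) now gives the polynomial bound. The case of $Y$ is symmetric.

If $X$ is not superreflexive, take the vectors of Proposition 1.2(ii) with $M=2^n$. The second player keeps an interval of indices $j$, initially $\{1,\dots,M\}$. Let $k$ be the last index of its first half. Given $x$, he plays $\xi_k$ and keeps the first half if $\langle x,\xi_k\rangle\le1/4$. Otherwise he plays $-\xi_k$ and keeps the second half. He survives $n$ rounds with margin $1/4$, so $\kappa(C,1/4)=\infty$.

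If neither space is superreflexive, Theorem 2.1(II) therefore gives $Q(1/260)=\infty$. ∎

**Proof of Theorem 2.3.** (I) The upper bound follows from (2.8) and Theorem 2.1(I).

For the lower bound, let $p\in\{p_1,p_2\}$. There are biorthogonal sequences $e_j\in L_p$ and $\xi_j$ in the unit ball of its predual such that $\xi_j\to0$ weakly, and every sum of $n$ distinct $e_j$ has norm at most $n^{1/\max\{p,2\}}$. For $p\ge2$, use normalized indicators of disjoint intervals. For $p<2$, use the Rademacher functions.

Take $\Lambda=N^{1/\beta}$, $j_0=0$, and $\delta_n$ with $2\sum_n\delta_n\le\min\{\eta,1/4\}$. In round $n$, choose $j_n>j_{n-1}$ so large that

$$\nu_n\Big\{x:\ \Lambda\sup_{j\ge j_n}|\langle x,\xi_j\rangle|>\delta_n/2\Big\}\le\delta_n.$$

Put

$$a_n(x)=\Lambda\langle x,\xi_{j_n}\rangle,\qquad h_n(x)=\Lambda\min\Big\{0,\ \inf_{j>j_n}\langle x,\xi_j\rangle\Big\},$$

using the second formula also for $h_0$. Conditions (H1) and (H2) hold. Condition (H3) holds with $z=\Lambda^{-1}\sum_{k\le n}e_{j_k}$, which lies in the unit ball for $n\le N$. Lemma 2.6 gives both lower bounds.

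(II) Split the first $4N$ coordinates into $N$ blocks of size four. For a coordinate $i$ in a block $I$, put

$$b_i(x)=\frac14+N^{1/p}\Big(x^{(i)}-\frac14\sum_{j\in I}x^{(j)}\Big).$$

These functions are admissible with $\Lambda=2N^{1/p}$.

In round $n$, let $a_n$ be the function $b_i$ that is smallest at $x_n$ among all unused blocks, and declare its block used. Let $h_n$ be the minimum of $1/4$ and of the functions $b_i$ in the blocks that remain unused. Then (H1) holds. The four functions of each block have mean $1/4$, so $a_n(x_n)\le h_n(x_n)$, which gives (H2).

For (H3), let $z$ equal $N^{-1/p}$ in the chosen coordinates and $0$ elsewhere. Then $b_i(z)=1$ for the chosen coordinates, and $b_i(z)\ge0$ for all others. Apply Lemma 2.6. ∎

**Proof of Theorem 2.4.** (I) Put $s=\sup_kg_k(x_k)$, which is at most $\operatorname{val}L$. The function $g=\inf_kg_k$ is 1-Lipschitz and satisfies $g(x_k)\le s$ for all $k$. Hence $g\le s$ on $C$. By compactness and upper semicontinuity, $\max_C\min_{k\le n}g_k$ decreases to $\max_Cg$. The right side of (2.2) therefore has limit at most $0$.

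(II) By Lemma 2.6, it suffices to construct hiders for infinitely many rounds, with $\Lambda$ independent of the numbers $\delta_n$, and with $h_n=h_0$ on $D$.

*Step 1. The hider on $D$.* Suppose that $D$ is the unit ball of $L_\infty$. Put

$$h_n(y)=h_0(y)=\frac14+\int_0^1y-\operatorname*{ess\,sup}_{[0,1]}y,\qquad a_n(y)=\frac14+\int_0^1y-\operatorname*{ess\,sup}_{S_n}y,$$

where $S_n$ is a set of measure $2^{-n-2}$ to be chosen. These functions are admissible with constant $2$, and (H1) holds.

Consider the sets of those $t\in[0,1]$ for which the fractional part of $jt$ is less than $2^{-n-2}$. As $j\to\infty$, their indicators converge weak\* to the constant $2^{-n-2}$. They therefore eventually meet any given set of positive measure in a set of positive measure. Consequently, for every $y$, the essential supremum of $y$ over these sets tends to its essential supremum over $[0,1]$. Taking one of them as $S_n$, with $j$ large, gives (H2). The indicator of the complement of $S_1\cup\dots\cup S_n$ verifies (H3).

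Suppose instead that $D$ is the set of probability measures. Take $h_n=0$ and $a_n(y)=y(F_n)$, where $[0,1]=F_0\supset F_1\supset\cdots$ are nonempty perfect sets. These functions are admissible with constant $1$. The set $F_{n-1}$ contains uncountably many disjoint nonempty perfect sets, so one of them satisfies $\int y(F)\,d\nu_n(y)=0$. Choose it as $F_n$. Then (H1) and (H2) hold, and a point mass in $F_n$ verifies (H3).

*Step 2. A Cantor set in $C$.* This step follows Stegall [21]. Since $C$ is not norm separable, transfinite induction gives points $z_\alpha\in C$, $\alpha<\omega_1$, each at positive distance from the span of its predecessors. After passing to an uncountable subfamily, we may assume that these distances all exceed some $\gamma\in(0,1)$. After discarding countably many points, we may also assume that every open set meeting the family meets it in uncountably many points. Call this family $Z$.

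For nonempty binary words $\sigma$, we construct open sets $V_\sigma\subset C$ meeting $Z$, and vectors $\xi_\sigma\in X$ of norm at most $1/\gamma$. We require that $\overline{V_{\sigma0}}\cup\overline{V_{\sigma1}}\subset V_\sigma$ and

$$|\langle x,\xi_\sigma\rangle-\mathbf 1_{\sigma=\tau}|<1/16\quad\text{for }x\in V_\tau,\ |\tau|=|\sigma|.\tag{2.9}$$

At each level, begin with open sets meeting $Z$ whose closures lie in their parents, taking $C$ as the parent at the first level. Treat the words $\sigma$ of that level one at a time. Choose a point of $Z$ in each $V_\tau$, taking the one in $V_\sigma$ to have a larger index than all the others. The Hahn–Banach theorem gives an element of $X^{**}$ of norm at most $1/\gamma$ that equals $1$ at this point and $0$ at the others. Goldstine's theorem then gives a vector $\xi_\sigma$ satisfying (2.9) at the chosen points. Shrink the sets $V_\tau$ around these points so that (2.9) holds throughout them.

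For each infinite binary sequence $t$, choose $z_t\in\bigcap_jV_{t|j}$. Let $\psi(x)$ be the supremum of the averages of $\langle x,\xi_\sigma\rangle$ over sets of sixteen distinct words of equal length. Define

$$b_\sigma(x)=\frac14+\langle x,\xi_\sigma\rangle-\psi(x),\qquad\phi_t=\inf_jb_{t|j}.$$

These functions are admissible with $\Lambda=2/\gamma$. By (2.9), $\psi(z_t)\le1/8$. Hence $b_\sigma(z_t)\ge0$ for all $\sigma$ and $t$, and $b_\sigma(z_t)\ge1$ when $t$ extends $\sigma$.

By the definition of $\psi$, each $x$ satisfies $\phi_t(x)>1/4$ for at most fifteen sequences $t$. So, for any probability measure $\nu$, all but countably many $t$ satisfy $\phi_t\le1/4$ $\nu$-almost everywhere.

*Step 3. The hider on $C$.* The hider maintains nonempty perfect sets $\{0,1\}^{\mathbf N}=P_0\supset P_1\supset\cdots$ and plays

$$h_n=\min\Big\{\frac14,\ \inf_{t\in P_n}\phi_t\Big\}.$$

In round $n$, remove countably many points from $P_{n-1}$ to obtain a set $P'$ with two properties. First, $\phi_t\le1/4$ holds $\nu_n$-almost everywhere for each $t\in P'$. Second, $\{(t,\phi_t):t\in P'\}$ has no isolated point in the separable metric space $\{0,1\}^{\mathbf N}\times L_1(\nu_n)$.

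Pick $t_0\in P'$. Choose $j$ so large that $a_n:=\min_{i\le j}b_{t_0|i}$ satisfies

$$\int(a_n-\phi_{t_0})\,d\nu_n\le\delta_n^2/2.$$

Fix a map $i\mapsto i'<i$, defined for $i\ge1$, that takes every nonnegative integer value infinitely often. Choose distinct points $t_1,t_2,\ldots\in P'\setminus\{t_0\}$ successively, so that $t_i$ agrees with $t_{i'}$ in its first $i+j$ places and

$$\|\phi_{t_i}-\phi_{t_{i'}}\|_{L_1(\nu_n)}\le2^{-i-1}\delta_n^2.$$

Let $P_n$ be the closure of $\{t_i:i\ge0\}$. It is a perfect subset of $P_{n-1}$, and all its members extend $t_0|j$. This gives (H1), and also (H3) with $z=z_t$ for any $t\in P_n$.

Every initial word of a member of $P_n$ is an initial word of some $t_i$. Hence

$$\inf_{t\in P_n}\phi_t=\inf_i\phi_{t_i}\ge\phi_{t_0}-\sum_{i\ge1}|\phi_{t_i}-\phi_{t_{i'}}|.$$

Since $\phi_{t_0}\le1/4$ almost everywhere, it follows that $\int(a_n-h_n)\,d\nu_n\le\delta_n^2$. The integrand is nonnegative, so Markov's inequality gives (H2).

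Lemma 2.6 now applies with $\Lambda=2/\gamma$ and proves the assertion with $s=\gamma/8$. ∎

## 3 Concluding Remarks

We have bounded the cost of solving Lipschitz minimax problems by exact optimization in one variable at a time. The results compare with earlier work as follows.

(i) Theorem 2.1 is a converse to the cutting-plane and no-regret approach of [11,12]. If a deterministic method solves all problems on $C\times D$ with polynomially many queries, then so does scheme (2.1), run on one of the two sets with a suitable choice of points.

(ii) On infinite-dimensional Hilbert balls, Theorem 2.3 gives order $\varepsilon^{-2}$, whereas the bilinear instances of [6,7] give $\varepsilon^{-1}$. The rate of the subgradient method thus remains optimal when all best responses and partial proximal steps are free.

(iii) The resolvent used in [1] cannot in general be replaced by partial optimization. Let $C=D=\{x\in L_2[0,1]:|x|\le1\text{ a.e.}\}$, with the $L_\infty$ norm in (L3). The bifunctions arising from payoffs satisfy conditions (A1)–(A4) and (B2) of [1], and one resolvent step gives gap at most $8/r$. Now use the hider of Step 1 in the proof of Theorem 2.4 on both sets. It shows that every deterministic method has a payoff on which all its queries have gap at least $1/8$.

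(iv) We do not claim that the exponent $3$ in Theorem 2.1(II) is optimal, and that inequality is proved only for deterministic methods. Theorem 2.4(II) is proved for the two stated sets $D$. We have not settled it for every pair of nonseparable sets; the case of two unit balls of $\ell_\infty$ remains undecided here.

## References

[1] L.C. Ceng, Y.Y. Lur, C.F. Wen, An iterative algorithm for generalized mixed equilibria with variational inequalities, Proc. International MultiConference of Engineers and Computer Scientists, Vol. II, Hong Kong, 2015.

[2] J.W. Peng, J.C. Yao, A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems, Taiwan. J. Math. 12 (2008) 1401-1432.

[3] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Matecon 12 (1976) 747-756.

[4] T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008) 749-776.

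[5] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[6] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153-175.

[7] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1-35.

[8] H. Hadiji, S. Sachs, T. van Erven, W.M. Koolen, Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games, arXiv:2304.12768.

[9] E. Hazan, T. Koren, The computational power of optimization in online learning, Proc. 48th ACM Symposium on Theory of Computing, 2016.

[10] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson, Online learning and solving infinite games with an ERM oracle, Proc. 36th Conference on Learning Theory, 2023.

[11] J.E. Kelley, The cutting-plane method for solving convex programs, J. Soc. Indust. Appl. Math. 8 (1960) 703-712.

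[12] Y. Freund, R.E. Schapire, Adaptive game playing using multiplicative weights, Games Econom. Behav. 29 (1999) 79-103.

[13] N. Srebro, K. Sridharan, A. Tewari, On the universality of online mirror descent, Advances in Neural Information Processing Systems 24, 2011.

[14] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39 (1953) 42-47.

[15] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326-350.

[16] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463-482.

[17] R.C. James, Some self-dual properties of normed linear spaces, Ann. of Math. Studies 69 (1972) 159-175.

[18] S. Hanneke, R. Livni, S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, Proc. 34th Conference on Learning Theory, 2021.

[19] R. Holzman, The minimax property in infinite two-person win-lose games, arXiv:2310.19314.

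[20] A. Rakhlin, K. Sridharan, A. Tewari, Online learning via sequential complexities, J. Mach. Learn. Res. 16 (2015) 155-186.

[21] C. Stegall, The Radon-Nikodym property in conjugate Banach spaces, Trans. Amer. Math. Soc. 206 (1975) 213-223.
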